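# NEARLY UNIFORM SAMPLING OF REAL EIGENPAIRS OF GAUSSIAN TENSORS BY DAMPED RAYLEIGH QUOTIENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian tensor of fixed order $m\ge3$ on $\mathbb R^n$ has about $(m-1)^{n/2}$ real eigenpairs. We show that, with probability tending to one over the tensor, a real eigenpair can be sampled within total variation distance $n^{-K}$ of the uniform distribution, and the real eigenpairs can be counted to relative error $n^{-K}$, in $\exp(O(\sqrt n\log^{3/2}n))$ real arithmetic operations. Here $K$ is any fixed number. The algorithms restart a damped Rayleigh quotient iteration from random points, and each run takes polynomial time. With stronger damping, and outside an exponentially unlikely set of tensors, a run approximates any given real eigenpair to distance $n^{-K}$ with probability at least $(m-1)^{-n/2}\exp(-O(n^{2/3}\log^{4/3}n))$. This exponential rate is optimal. The results hold for symmetric tensors, general tensors and square Kostlan systems of a fixed common degree at least two. They rest on an exact transport identity for a regularized Jacobian determinant.

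**Key words.** Rayleigh quotient, Lagrange multiplier, tensor eigenpair, global convergence, sampling, real polynomial system.

**AMS subject classifications.** 65H10, 65F15, 15A69, 65Y20, 60B20

## 1. Introduction.

Let $\mathcal T$ be a real tensor of order $m\ge3$ on $\mathbb R^n$. Put $d=m-1$ and $F(x)=\mathcal T(I,x,\dots,x)$, and let $\mathcal M$ be the unit sphere. We study the real solutions of

$$L(x,\lambda)=F(x)-H(x)\lambda=0,\qquad (x,\lambda)\in\mathcal M\times\mathbb R. \tag{1.1}$$

In the terminology of Nguyen [19], $L$ is an explicit vector Lagrangian. Let $\mathcal G$ be a tensor with independent standard normal entries. We treat three problems together.

- **(Sym)** Eigenpairs of a symmetric tensor: $\mathcal T=\sqrt{m/n}\,\mathrm{Sym}(\mathcal G)$ and $H(x)=x$. Here $\mathrm{Sym}$ averages over permutations of the indices.
- **(Gen)** Eigenpairs of a general tensor: $\mathcal T=\mathcal G/\sqrt n$ and $H(x)=x$.
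- **(Pol)** Square polynomial systems: $\mathcal T=\mathcal G/\sqrt n$ and $H(x)=e_n$. The solutions correspond to the zeros on $\mathcal M$ of the Kostlan system $F_1=\dots=F_{n-1}=0$.

We write $Z$ for the set of real solutions, counting $x$ and $-x$ separately. Up to polynomial factors, there are $d^n$ complex solutions [9], while the expected number of real ones is $d^{n/2}$; see [2, 8] for (Sym) and [22] for (Pol).

Earlier methods for the real solutions fall into three groups.

- Exhaustive methods use complex homotopy [10], semidefinite relaxation [12] or grids [11]. They compute all real solutions, so they need exponential time here. Purely real continuation methods are available for special sparse systems [4, 13].
- Random restarts of a local iteration are fast in experiments. Jaffe, Weiss and Nadler [15] use Newton corrections, one of which Nguyen [19] identifies as a Rayleigh quotient iteration (RQI). Their convergence theorems are local and give no useful bound on the number of restarts. To decide when to stop, Nguyen computes all complex eigenpairs. He reports that the last tenth of them takes most of the time, and leaves the global analysis open.
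- Montanari and Subag [18] find one real zero of a Kostlan system of bounded degree in polynomial time, provided about $\sqrt{n\log n}$ equations are dropped.

Over $\mathbb C$, the homotopy of Beltrán and Pardo [5] returns each zero of a polynomial system with the same probability. Their argument uses the fact that a generic complex path avoids the discriminant. A real path crosses it, and real solutions are then created and destroyed.

We show that a damped RQI recovers equidistribution over the reals, at a subexponential price. The following statements hold in all three Gaussian models, for fixed $m$ and large $n$.

- Let $e^{-n^{1/4}}\le\delta\le1/2$. With probability tending to one over $\mathcal T$, we can sample from $Z$ within total variation distance $\delta$ of the uniform distribution, and estimate $|Z|$ to relative error $\delta$. The cost is $\exp(O(\sqrt n\log^{3/2}(n/\delta)))$ operations (Theorem 6.2). We know of no earlier $e^{o(n)}$ algorithm for such sampling, or for counting to such accuracy.
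- With probability at least $1-2e^{-n}$ over $\mathcal T$, *every* solution is approximated to inverse polynomial accuracy by one polynomial time run, with probability at least $d^{-n/2}\exp(-O(n^{2/3}\log^{4/3}n))$ (Theorem 6.1). No assumption is made on its eigenvalue, index or condition number. This gives a stopping rule that does not use complex solutions.
- Both results follow from an identity valid for every tensor (Theorem 5.1).

The damping is of Levenberg–Marquardt type [17]. For matrices, RQI with a complex shift appears in [14]. Proving global convergence through a density, in place of a Lyapunov function, is an idea of Rantzer [20]. Our density regularizes the one carried by Smale's global Newton flow [23].

Throughout, $C$ and $c$ denote positive constants depending only on $m$, and $n$ is sufficiently large. Real arithmetic, comparisons, square roots, and uniform or Gaussian random numbers have unit cost.

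## 2. Damping in the eigenvector problem.

This section is motivation and is not used in the proofs. Let $F(x)=Sx$ with $S$ a symmetric matrix. Put $\lambda=x^TSx$ and $r=Sx-\lambda x$, and let $J$ be the compression of $S-\lambda$ to $x^\perp$. Classical RQI replaces $x$ by the normalization of $x-J^{-1}r$. Giving the shift an imaginary part $\eta$ and keeping the real part of the step, we obtain

$$\operatorname{Re}\,(J-i\eta)^{-1}r=J(J^2+\eta^2)^{-1}r .$$

Continuous Newton iteration for (1.1) multiplies $L$ by $e^{-t}$. Locally it therefore preserves the class of densities $|\det J|\,f(L)$, and by the area formula such a density gives the same mass to each nondegenerate solution. However, the flow breaks down on the hypersurface $\det J=0$.

We replace $|\det J|$ by $\det(JJ^T+\eta^2)^{1/2}$ and treat $\eta/\sqrt d$ as one more component of the residual. This suggests the density

$$\frac{\eta\,\det(JJ^T+\eta^2)^{1/2}}{(\|L\|^2+\eta^2/d)^{(n+1)/2}} .$$

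For large $\eta$ it is nearly independent of $x$. For small $\eta$ it puts equal masses on the solutions. In case (Pol), the total mass as $\eta\to\infty$, divided by the mass of one solution as $\eta\to0$, is $2d^{(n-1)/2}$. This is exactly the expected number of solutions [22], so we may hope that the damped flow nearly transports this density.

## 3. Derivatives on the sphere.

Put $N=n-1$. Let $\iota=1$ if $H(x)=x$ and $\iota=0$ if $H=e_n$. Let $\Pi_H$ and $\Pi_x$ be the orthogonal projections onto $H^\perp$ and $x^\perp$, and let $J_F$, $J_F^{(2)}$ be the first two derivatives of $F$. At $z=(x,\lambda)$ define

$$\mathcal R=H^TF,\qquad r=\Pi_HF,\qquad \nu=\mathcal R-\lambda,\qquad b=\Pi_xJ_F^TH,$$

$$W=\Pi_HJ_F|_{x^\perp},\qquad J=W-\iota\lambda,\qquad B=\Pi_HJ_F^{(2)}|_{x^\perp\times x^\perp}.$$

Thus $\mathcal R$ is the Rayleigh quotient and $L=r+\nu H$. The RQI of [19] replaces $x$ by the normalization of $x-J^{-1}r$, with $\lambda=\mathcal R(x)$. In case (Sym), $J$ is symmetric and $b=d\,r$.

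Use indices $j,l$ for an orthonormal frame of $x^\perp$ that is parallel at the point considered. Use the index $i$ for a frame of $H^\perp$, taken to be the same frame if $\iota=1$ and a constant frame otherwise. The ambient derivative of the $j$th tangent vector in direction $l$ is $-\delta_{jl}x$. Together with Euler's relation $J_Fx=d\,F$, this gives, for fixed $\lambda$,

$$\nabla_lr_i=J_{il}-\iota\nu\delta_{il},\qquad \nabla\nu=b+\iota r,\qquad \nabla_lJ_{ij}=B_{ijl}-d\,\delta_{jl}r_i-\iota\,\delta_{il}b_j . \tag{3.1}$$

The differential of $L$ on $\mathcal M\times\mathbb R$ is

$$(\xi,\ell)\mapsto J\xi+(b^T\xi-\ell)H, \tag{3.2}$$

and its absolute determinant is $|\det J|$.

We call $\mathcal T$ *bounded* if $F$ and all its derivatives have operator norm at most $A$ on the unit ball. The constant $A=A(m)$ is fixed in the next section. Put $\kappa(z)=\|J(z)^{-1}\|_F$. We call $z$ *$\sigma$-admissible* if $\|L(z)\|\le\sigma^3$ and $\kappa(z)\le2/\sigma$.

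**Lemma 3.1.** *Let $\mathcal T$ be bounded and $0<\sigma\le1/n$. The solutions $v$ with $\kappa(v)\le3/\sigma$ are $c\sigma$-separated. They have disjoint neighborhoods $U_v$ with the following properties.*

1. *$L$ maps $U_v$ diffeomorphically onto the closed ball of radius $\sigma^3$ about $0$.*
2. *Every $\sigma$-admissible point lies in some $U_v$. If $\kappa(v)\le1/\sigma$, all points of $U_v$ are $\sigma$-admissible.*
3. *RQI started from the vector part of a point of $U_v$ converges quadratically to $v$.*

*Proof.* Suppose $|\lambda|\le A+1$ and $\kappa(z)\le3/\sigma$. The inverse of (3.2) has norm at most $C/\sigma$, and the second derivatives of $L$ near $z$ are bounded by $C$. By the quantitative inverse function theorem, $L$ is injective within distance $c\sigma$ of $z$. Moreover, it has a $(C/\sigma)$-Lipschitz inverse on a ball of radius $c'\sigma^2$ about $L(z)$.

Taking $z=v$ gives the separation and defines $U_v$, of diameter at most $C\sigma^2$. Taking $z$ admissible gives a solution within $C\sigma^2$ of $z$. Singular values of $J$ are Lipschitz, so $\kappa$ changes by a factor $1+O(\sigma)$ over this distance. This proves 1 and 2.

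By (3.2), the RQI step is the vector part of the Newton step at $(x,\mathcal R(x))$. It takes an error $t\le C\sigma^2$ to an error at most $Ct^2/\sigma$, which proves 3. □

## 4. Gaussian tensors.

For fixed unit vectors, $\mathcal T(u_1,\dots,u_m)$ is centered normal with variance at most $m/n$. Take a union bound over a $1/(2m)$-net in each argument. For a suitable $A=A(m)$, this shows that $\mathcal T$ is bounded with probability at least $1-e^{-n}$.

Fix $x$. Let $m_*=m$ in case (Sym) and $m_*=1$ otherwise. Writing $\mathcal T$ in orthonormal bases adapted to $x$ and $H$ gives the following facts.

- $\mathcal R,r,W,B$ involve disjoint sets of independent coefficients, so they are independent. In case (Gen), $b$ is independent of all four and has covariance $(d/n)I$.
- $\mathcal R$ has variance $m_*/n$, and $r$ has covariance $I/n$ on $H^\perp$.
- $W=\sqrt{d/n}\,G$ with $G$ of size $N$. In case (Sym), $G$ is a GOE matrix with off-diagonal variance $1$ and diagonal variance $2$. Otherwise its entries are independent standard normals.
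- A linear functional of $B$ with Frobenius norm one has variance at most $C/n$.

In the next two lemmas $x$ and $\lambda$ are deterministic.

**Lemma 4.1.** *For $s\ge0$ and $\beta>0$,*

$$\mathbb E\det(JJ^T+s^2)\le n^C\Big(\frac de\Big)^n(1+\beta)^{5/2}\Big(1+\frac1\beta\Big)^N\exp\Big(\frac{n\beta s^2}{d}+\frac34\,\frac{n\beta\lambda^2}{1+m_*\beta}\Big).$$

*Proof.* Put $f_N=\mathbb E\det((G-\alpha)(G-\alpha)^T+\tau^2)$. For the GOE we apply Kösters' formula [16, Lemma 2.3] for products of two characteristic polynomials at $\alpha\pm i\tau$. Complex arguments are allowed because each coefficient is a polynomial in them. For $0<t<1$ it gives

$$\sum_{N\ge0}f_N\frac{t^N}{N!}=\frac{1}{(1-t)^{5/2}(1+t)^{1/2}}\exp\Big(\frac{\alpha^2t}{1+t}+\frac{\tau^2t}{1-t}\Big).$$

For independent entries, expand the exterior product of $N-j$ rows of $G-\alpha$ by multilinearity. The terms are orthogonal in $L^2$, so the expected Gram determinant of these rows is $\sum_l\binom{N-j}{l}\alpha^{2l}(N-l)!/j!$. Summing over principal minors,

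$$\frac{f_N}{N!}=\sum_{j+l\le N}\frac{\tau^{2j}\alpha^{2l}}{j!\,l!}\binom{N-l}{j},\qquad \sum_{N\ge0}f_N\frac{t^N}{N!}=\frac1{1-t}\exp\Big(\alpha^2t+\frac{\tau^2t}{1-t}\Big).$$

In both cases all terms are nonnegative, so each is at most the sum. Take $t=\beta/(1+\beta)$, $\alpha^2=\iota n\lambda^2/d$ and $\tau^2=ns^2/d$. The claim follows from Stirling's formula and the inequalities $d(1+2\beta)\ge\frac43(1+m\beta)$ and $d\ge\frac43$. □

**Lemma 4.2.** *Let $k_s=s^2\operatorname{tr}(JJ^T+s^2)^{-1}$.*

1. *For $s>0$, $\mathbb P(\|J^{-1}\|\ge1/s)\le Cns$.*
2. *For $s\ge1/n$, $\mathbb P(k_s\ge Cns)\le\exp(-n^2s^3/d)$.*
3. *Uniformly in $|\lambda|\le1$, $\mathbb P\big(|\det J|\ge n^{-C}(d/e)^{n/2}\big)\to1$.*

*Proof.* In case (Sym), the Wegner estimate [1] bounds the expected number of eigenvalues of $J$ in an interval by $Cn$ times its length. This gives 1 and $\mathbb Ek_s\le Cns$.

In the other cases, 1 follows from [21]. That paper shows $\mathbb P(\|J^{-1}\|\ge t)\le2.35\sqrt N/(t\varsigma)$ for independent normal entries with arbitrary means and variance $\varsigma^2$. To bound $\mathbb Ek_s$, let $\xi^T$ be row $i$ of $J$, let $J_i$ consist of the other rows, and put $Q_i=s^2(J_i^TJ_i+s^2)^{-1}$. Then $0\preceq Q_i\preceq I$ and $\operatorname{tr}Q_i\ge k_s$. By the Schur complement formula, the $i$th diagonal entry of $(JJ^T+s^2)^{-1}$ is $g_i=(s^2+\xi^TQ_i\xi)^{-1}$. Whatever the mean of $\xi$,

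$$\mathbb E\big[e^{-t\xi^TQ_i\xi}\mid J_i\big]\le(1+2td/n)^{-\operatorname{tr}Q_i/2}.$$

Integration in $t$ gives $\mathbb E[g_i\mid J_i]\le n/\operatorname{tr}Q_i$ when $\operatorname{tr}Q_i\ge4$. Hence $\mathbb E[k_sg_i]\le n+4\mathbb Eg_i$. Summing over $i$ gives $\mathbb Ek_s^2\le n^2s^2+4\mathbb Ek_s$, so $\mathbb Ek_s\le ns+4$.

The function $f(t)=s^2/(t^2+s^2)$ satisfies $f'^2\le f/s^2$. Therefore $\sqrt{k_s}$ is $1/(2s)$-Lipschitz in $W$ for the Frobenius norm. Gaussian concentration with deviation $\sqrt{ns}$ now gives 2 in all cases.

For 3 with independent entries, write $|\det J|$ as the product of the distances from each row to the span of the preceding ones. These distances conditionally dominate $\sqrt{d/n}\,\chi_j$ in distribution, for $j=N,\dots,1$. For independent $\chi_j$, the sum $\sum\log\chi_j$ has mean $\frac12\log N!-O(\log n)$ and variance $O(\log n)$. Chebyshev's inequality applies.

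For the GOE we use the central limit theorem of [7]. Along any sequence $t_N$ in a compact subset of $(-2,2)$, the variable

$$\big(\log|\det(G/\sqrt N-t_N)|-N(t_N^2/4-1/2)\big)\big/\sqrt{\log N}$$

is asymptotically normal. This implies 3. □

## 5. The damped iteration and its density.

Fix a damping floor $\varepsilon\in[n^{-1/2},1]$ and a tolerance $0<\rho\le n^{-4}$. For $\eta>0$ put

$$M=JJ^T+(\eta^2+\varepsilon^2)I,\quad y=M^{-1}r,\quad V=J^Ty,\quad \Lambda=b^TV-\nu,\quad a=1+d\,r^Ty. \tag{5.1}$$

Without damping, $-(V,\Lambda)$ is the Newton step for $L$ by (3.2). If also $\lambda=\mathcal R(x)$, then $-V$ is the RQI step. The constant $C_0=C_0(m)$ below is fixed in Proposition 5.2.

**Algorithm 5.1** Damped Rayleigh quotient iteration with parameters $(\varepsilon,\rho)$.

1. Set $h=\rho^{C_0}$, $\lambda_{\max}=n^4/\rho$ and $\eta=n^2$.
2. Draw $(x,\lambda)$ uniformly from $\Omega=\mathcal M\times[-\lambda_{\max},\lambda_{\max}]$.
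3. While $\eta>\rho/\sqrt n$, evaluate (5.1) and update
$$x\leftarrow\frac{x-hV/a}{\|x-hV/a\|},\qquad\lambda\leftarrow\lambda-h\Lambda/a,\qquad\eta\leftarrow(1-h)\eta .$$
4. Return $z=(x,\lambda)$.

A run costs at most $\rho^{-C}$ operations. We compare the law of the iterates with

$$\Psi=a\,\eta\,\Delta\,\mathcal E^{-(n+1)/2},\qquad\text{where}\quad\Delta=(\det M)^{1/2},\quad\mathcal E=\|L\|^2+\eta^2/d .$$

Put $K=J^TM^{-1}$ and $Q=I-KJ$. Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q=(\eta^2+\varepsilon^2)\operatorname{tr}M^{-1}$. Define

$$X=\sum_{i,j,l}y_iQ_{jl}B_{ijl}-2\iota\,y^TQb,\qquad\mathcal D=1+\varepsilon^2\operatorname{tr}M^{-1}+\frac{|X|}{a}.$$

**Theorem 5.1.** *For every tensor, the vector field $u=(V,\Lambda)/a$ on $\mathcal M\times\mathbb R$ satisfies*

$$a\,\frac{\eta\,\partial_\eta\Psi+\operatorname{div}(\Psi u)}{\Psi}=X-a\varepsilon^2\operatorname{tr}M^{-1}+d\big(r^Ty-2\eta^2\|y\|^2\big)+(n+1)\frac{\varepsilon^2r^Ty}{\mathcal E}. \tag{5.2}$$

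*In particular, $\eta\,\partial_\eta\Psi+\operatorname{div}(\Psi u)\ge-\mathcal D\Psi$.*

*Proof.* Let $w=\Delta\mathcal E^{-(n+1)/2}$, and let $Y=(V,\Lambda,a\eta)$, a vector field in the variables $(x,\lambda,\eta)$. The left side of (5.2) equals $\operatorname{div}(wY)/w$. Put $k=\operatorname{tr}Q$.

A variation $\dot J$ changes $\log\Delta$ by $\operatorname{tr}(K\dot J)$ and changes $K$ by $Q\dot J^TM^{-1}-K\dot JK$. Since $V=Kr$,

$$\frac{\operatorname{div}_x(\Delta V)}{\Delta}=\sum_l\Big[V_l\operatorname{tr}(K\nabla_lJ)+\big(Q(\nabla_lJ)^Ty\big)_l-\big(K(\nabla_lJ)V\big)_l\Big]+\operatorname{tr}(K\nabla r).$$

By (3.1), the last trace is $N-k-\iota\nu\operatorname{tr}K$. We insert the three parts of $\nabla_lJ$ into the bracket.

- For $B_{ijl}$, the first and third terms cancel by symmetry in $j,l$. The second is $\sum y_iQ_{jl}B_{ijl}$.
- For $-d\,\delta_{jl}r_i$, the three terms give $-d\|V\|^2-dk\,r^Ty+d\|V\|^2$.
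- For $-\iota\,\delta_{il}b_j$, they give $\iota(-b^TKV-y^TQb+b^TV\operatorname{tr}K)$.

Next, $\partial_\lambda J=-\iota I$ and $\partial_\lambda\nu=-1$, so

$$\frac{\partial_\lambda(\Delta\Lambda)}{\Delta}=-\iota\Lambda\operatorname{tr}K+1+\iota\,b^T(KV-Qy).$$

The terms with $\operatorname{tr}K$ cancel by the definition of $\Lambda$. What remains is

$$\frac{\operatorname{div}_x(\Delta V)+\partial_\lambda(\Delta\Lambda)}{\Delta}=n-ak+X. \tag{5.3}$$

Differentiation in $\eta$ gives

$$\frac{\partial_\eta(\Delta a\eta)}{\Delta}=a\eta^2\operatorname{tr}M^{-1}+a-2d\eta^2\|y\|^2. \tag{5.4}$$

Finally, we use (3.1) and $JV=r-(\eta^2+\varepsilon^2)y$ to compute the derivative of $\mathcal E/2$ along $Y$:

$$r^T(J-\iota\nu)V+\nu\big((b+\iota r)^TV-\Lambda\big)+\frac{a\eta^2}{d}=r^TJV+\nu^2+\frac{\eta^2}{d}+\eta^2r^Ty=\mathcal E-\varepsilon^2r^Ty .$$

Thus the factor $\mathcal E^{-(n+1)/2}$ contributes $-(n+1)(1-\varepsilon^2r^Ty/\mathcal E)$. Adding this to (5.3) and (5.4) proves (5.2). The inequality follows from

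$$(\eta^2+\varepsilon^2)\|y\|^2\le r^Ty\le a/d. \tag{5.5}$$

□

We pass to the discrete iteration. Let $\eta_0,\dots,\eta_T$ be the successive values of $\eta$, let $\phi_i$ be the update at step $i$, and write $\Psi_i,\mathcal D_i$ for $\Psi,\mathcal D$ at $\eta_i$. Put $\gamma=d^{-n/2}/\operatorname{vol}\Omega$.

**Proposition 5.2.** *Let $\mathcal T$ be bounded, let $C_0$ be large enough, and let $\theta\ge6$. Every $z$ with $|\lambda|\le A+1$ is the endpoint of exactly one trajectory $z_0,\dots,z_T=z$ in $\Omega$. The output of Algorithm 5.1 has density*

$$p(z)=\Big(\operatorname{vol}\Omega\,\prod_{i<T}|\det D\phi_i(z_i)|\Big)^{-1}$$

*at $z$. Let $\mathcal B$ be the set of these endpoints for which $\mathcal D_i(z_i)>\theta$ for some $i<T$. Then*

$$p(z)\ge\gamma\rho^{2\theta}\Psi_T(z)\quad(z\notin\mathcal B),\qquad\qquad\rho^{2\theta}\int_{\mathcal B}\Psi_T\le3\sum_{i<T}\int_{\Omega\cap\{\mathcal D_i>\theta\}}\Psi_i . \tag{5.6}$$

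*Proof.* Consider the region $|\lambda|\le2\lambda_{\max}$, $\rho/(2\sqrt n)\le\eta\le n^2$. There $\|M^{-1}\|\le n$, $a\ge1$ and $\mathcal E\ge\eta^2/d$. Hence $u$, $\mathcal D$, and the first two derivatives of $u$ and $\log\Psi$ are bounded by $\rho^{-C}$, with $C$ independent of $C_0$. So $\phi_i$ is within $h\rho^{-C}$ of the identity in the $C^1$ norm. For large $C_0$ it is a diffeomorphism from $\Omega$ onto a set containing all points with $|\lambda|\le\lambda_{\max}-1$.

Since $\|V\|\le A/(2\varepsilon)$, we have $|\mathcal R-b^TV|\le n$. The updated multiplier is

$$\lambda'=(1-h/a)\lambda+(h/a)(\mathcal R-b^TV).$$

Thus $\phi_i(\Omega)\subset\Omega$, and $(1-h)(|\lambda|+n)\le|\lambda'|+n$. Successive preimages of $z$ therefore satisfy $|\lambda|\le2n\eta_0/\eta_T<\lambda_{\max}-1$. This proves existence and uniqueness of the trajectory. The formula for $p$ is a change of variables.

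For large $C_0$, Taylor's formula and Theorem 5.1 give

$$\log\frac{\Psi_{i+1}(\phi_i(z))\,|\det D\phi_i(z)|}{\Psi_i(z)}=-h\,\frac{\eta\,\partial_\eta\Psi+\operatorname{div}(\Psi u)}{\Psi}+O(h^2\rho^{-C})\le h(\mathcal D_i(z)+1)\le1 . \tag{5.7}$$

Also $e^{hT}\le\eta_0/\eta_T\le2n^{5/2}/\rho$, so $e^{(\theta+1)hT}\le\rho^{-2\theta}$.

At $\eta=n^2$ we have $a\le2$, $\|M\|\le(1+Cn^{-2})(\lambda^2+\eta^2)$ and $d\,\mathcal E\ge(1-Cn^{-2})(\lambda^2+\eta^2)$. Hence

$$\Psi_0\le4d^{(n+1)/2}\frac{\eta}{\lambda^2+\eta^2}\le d^{n/2}.$$

The initial density is therefore at least $\gamma\Psi_0$, and summing (5.7) along a trajectory proves the first inequality in (5.6). For the second, split $\mathcal B$ according to the last $i$ with $\mathcal D_i(z_i)>\theta$. Change variables to $z_i$ and sum (5.7) from that step on. □

We record one more estimate. If $\|L(z)\|\le(1+1/n)\rho$, then $|\lambda|\le A+1$, and $\mathcal E\le(1+3/n)\rho^2$ at $\eta_T$. As $\eta_T\ge\rho/(2\sqrt n)$, at such points

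$$\Psi_T(z)\ge\frac{\det(JJ^T+\varepsilon^2)^{1/2}}{n\rho^n}. \tag{5.8}$$

## 6. Equidistribution over the real solutions.

From now on $\theta=\lceil C_1n\varepsilon\rceil$, where $C_1$ is the constant of Lemma 6.3. Let $\omega_n=\operatorname{vol}(\mathcal M)/n$ be the volume of the unit ball, and put

$$\pi_0=\frac{\gamma\rho^{2\theta}\omega_n}{n}=\frac{\rho^{2\theta+1}}{2n^6}\,d^{-n/2}.$$

**Theorem 6.1.** *Fix $m\ge3$ and one of the models (Sym), (Gen), (Pol). Let $\varepsilon=C_2(n^{-1}\log n)^{1/3}$, with $C_2=C_2(m)$ large enough. For large $n$, the following holds with probability at least $1-2e^{-n}$ over $\mathcal T$.*

*For every $v\in Z$ and every $0<\delta\le1/2$, Algorithm 5.1 with $\rho=\delta n^{-4}$ returns a point with $\|z-v\|\le\delta$ and $\|L(z)\|\le\delta$ with probability at least*

$$d^{-n/2}\exp\big(-Cn^{2/3}(\log n)^{1/3}\log(n/\delta)\big).$$

*A run costs at most $(n/\delta)^C$ operations.*

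The density $p$ can be computed along a run, so we can equalize the probabilities by rejection.

**Algorithm 6.1** One sampling trial with accuracy $\delta$.

1. Set $\sigma=(\delta/n)^{C_3}$, $\rho=\sigma^3$ and $\varepsilon=C_4\sqrt{\lceil\log(1/\rho)\rceil/n}$.
2. Run Algorithm 5.1, obtaining $z$ and accumulating $D=\prod_{i<T}|\det D\phi_i(z_i)|$.
3. If $z$ is not $\sigma$-admissible, reject.
4. Accept $z$ with probability $\min\{1,\ n^{-1}d^{-n/2}\rho^{2\theta-n}D\,|\det J(z)|\}$.

For bounded $\mathcal T$, Lemma 3.1 associates to each accepted point a solution, to which RQI converges quadratically from that point.

**Theorem 6.2.** *Fix $m\ge3$ and one of the models (Sym), (Gen), (Pol). Let $C_3$ and $C_4$ be large enough in terms of $m$, and let $e^{-n^{1/4}}\le\delta\le1/2$. A trial costs at most $(n/\delta)^C$ operations. With probability tending to one over $\mathcal T$ as $n\to\infty$:*

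1. *A trial accepts with probability at least $\exp(-C\sqrt n\log^{3/2}(n/\delta))$.*
2. *Given acceptance, the law of the associated solution is within total variation distance $\delta$ of the uniform distribution on $Z$.*
3. *The acceptance probability lies between $(1-\delta/2)\pi_0|Z|$ and $\pi_0|Z|$.*

*For such $\mathcal T$, a sample costs $\exp(O(\sqrt n\log^{3/2}(n/\delta)))$ operations in expectation. Within the same bound, $|Z|$ can be estimated to relative error $\delta$ with probability at least $1-\delta$. The memory used is polynomial in $n$.*

We need three lemmas. The first bounds the loss $\mathcal D$ at one point.

**Lemma 6.3.** *If $C_1$ is large enough, then for all fixed $x$, $\lambda$ and $\eta\ge0$,*

$$\mathbb P\big(\mathcal D>\theta-1\mid F(x)\big)\le4\exp(-cn^2\varepsilon^3).$$

*Proof.* Put $s^2=\eta^2+\varepsilon^2$. The matrix $W$ is independent of $F(x)$. By Lemma 4.2, outside an event of probability $2\exp(-n^2\varepsilon^3/d)$,

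$$\varepsilon^2\operatorname{tr}M^{-1}\le k_\varepsilon\le Cn\varepsilon,\qquad\|Q\|_F^2\le\operatorname{tr}Q=k_s\le Cns .$$

Given $F(x)$ and $W$, the variable $X$ is normal with variance at most $C\|Q\|_F^2\|y\|^2/n$. Its mean is zero, except in case (Sym), where it is $-2d\,y^TQr=-2ds^2\|y\|^2$.

By (5.5), $X/a$ has mean at most $2$ in absolute value. Its variance is at most $Ck_s/(ns^2)\le C/\varepsilon$ when the bounds above hold. A deviation of size $n\varepsilon$ then has probability at most $2\exp(-cn^2\varepsilon^3)$. □

The second lemma shows that this estimate survives weighting by $\Psi$.

**Lemma 6.4.** *For each $i<T$,*

$$\mathbb E\Big[\mathbf 1_{\{\mathcal T\text{ bounded}\}}\ \gamma\int_{\Omega\cap\{\mathcal D_i>\theta\}}\Psi_i\Big]\le\rho^{-C}\exp(n\varepsilon-cn^2\varepsilon^3).$$

*Proof.* The operator $\gamma\int_\Omega$ is $d^{-n/2}$ times the average over $\Omega$. For bounded tensors $a\eta\le n^C$. At a fixed $z$, $\mathcal E$ is a function of $F(x)$, while $\Delta$ is independent of $F(x)$. By the conditional Cauchy–Schwarz inequality and Lemma 6.3, it suffices to prove

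$$(\mathbb E\Delta^2)^{1/2}\ \mathbb E\,\mathcal E^{-(n+1)/2}\le\rho^{-C}d^{n/2}e^{n\varepsilon}. \tag{6.1}$$

The Gamma integral and a Gaussian integral give

$$\mathcal E^{-(n+1)/2}\le n^Ce^{n/2}\int_0^\infty\beta^{N/2}e^{-n\beta\mathcal E/2}\,\mathrm d\beta,$$

$$\mathbb E\,e^{-n\beta\mathcal E/2}\le(1+\beta)^{-N/2}\exp\Big(-\frac{n\beta\eta^2}{2d}-\frac{n\beta\lambda^2}{2(1+m_*\beta)}\Big).$$

For each $\beta$, bound $\mathbb E\Delta^2$ by Lemma 4.1 with parameter $\beta'=\min(\beta,1/\varepsilon)$. We have $1+1/\beta'\le(1+1/\beta)(1+\varepsilon)$ and $\beta'\varepsilon^2\le\varepsilon$. The powers with exponent $N/2$ cancel, apart from $(1+\varepsilon)^{N/2}$. The total coefficient of $\lambda^2$ is nonpositive. So the left side of (6.1) is at most

$$n^Cd^{n/2}e^{n\varepsilon}\int_0^\infty e^{-n(\beta-\beta')\eta^2/(2d)}\,\mathrm d\beta=n^Cd^{n/2}e^{n\varepsilon}\Big(\frac1\varepsilon+\frac{2d}{n\eta^2}\Big).$$

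Since $\eta\ge\rho/\sqrt n$, this proves (6.1). □

The third lemma counts solutions. Concentration of $|Z|$ is known for (Pol) [24], and for (Sym) when $m$ is large [25]. We need a weaker statement, for all $m\ge3$.

**Lemma 6.5.** *Almost surely all real solutions are nondegenerate. For $\sigma>0$, the expected number with $\kappa>1/\sigma$ is at most $n^Cd^{n/2}\sqrt\sigma$. With probability tending to one, at least $n^{-C}d^{n/2}$ solutions have $\kappa\le3n^2$.*

*Proof.* For each $x$ the map $\mathcal T\mapsto r(x)$ is onto $H^\perp$, so nondegeneracy follows from Sard's theorem. Put

$$c_n=\operatorname{vol}(\mathcal M)\,(n/2\pi)^{N/2}=e^{n/2}n^{O(1)}.$$

By the Kac–Rice formula [3, Chapter 6], the expected number in question is $c_n\mathbb E[|\det J|\mathbf 1_{\{\kappa>1/\sigma\}}]$, evaluated at $\lambda=\mathcal R$. Condition on $\mathcal R$ and apply Cauchy–Schwarz, Lemma 4.1 with $s=0$, $\beta=n$, and Lemma 4.2(1). The result is at most

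$$n^Cd^{n/2}\sqrt\sigma\ \mathbb E\exp\big(3n\mathcal R^2/(8m_*)\big)=2n^Cd^{n/2}\sqrt\sigma .$$

For the lower bound take $\sigma=n^{-2}$, $\beta=4\sigma^{-6}$ and

$$\Theta=\int_{\mathcal M\times\mathbb R}e^{-n\beta\|L\|^2/2}=\sqrt{\frac{2\pi}{n\beta}}\int_{\mathcal M}e^{-n\beta\|r\|^2/2}.$$

Its expectation is $(1+o(1))\,c_n(2\pi/(n\beta))^{n/2}$.

We show that $\Theta$ concentrates. Let $q=x^Tx'$. The matrix $n\,\mathbb EF(x)F(x')^T$ equals $q^dI$, plus $d\,q^{d-1}x'x^T$ in case (Sym). Hence $N-1$ of the canonical correlations $t_j$ between $r(x)$ and $r(x')$ equal $|q|^d$, and the last is at most $m|q|$. A Gaussian integral gives

$$\frac{\mathbb E\Theta^2}{(\mathbb E\Theta)^2}=\mathbb E_q\prod_{j=1}^N\Big(1-\frac{\beta^2t_j^2}{(1+\beta)^2}\Big)^{-1/2},$$

where $q$ has density at most $C\sqrt n\,(1-q^2)^{(N-2)/2}$.

For $|q|\le n^{-1/3}$ the product is $1+o(1)$. Elsewhere, bound $N-2$ factors by $(1-q^4)^{-1/2}$ each, and the other two together by $1+\beta$. That region contributes at most $C\sqrt n(1+\beta)(1+n^{-2/3})^{-(N-2)/2}=o(1)$. Thus $\Theta/\mathbb E\Theta\to1$ in probability.

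Let $\Theta'$ be the part of $\Theta$ coming from $\sigma$-admissible points with $|\det J|\ge D_0$, where $D_0=n^{-C}(d/e)^{n/2}$ is as in Lemma 4.2(3). Weight the product of the law of $\mathcal T$ and volume in $z$ by $e^{-n\beta\|L\|^2/2}/\mathbb E\Theta$. Under this probability measure, $\mathcal R$ keeps its law, and $r$ and $\nu$ are centered normal with coordinate variances at most $1/(n\beta)$. The matrix $W$ keeps its law and is independent of them. So $\|L\|\le\sigma^3$ and $|\lambda|\le1$ with probability $1-o(1)$. Parts 1 and 3 of Lemma 4.2 then give $\mathbb E\Theta'=(1-o(1))\mathbb E\Theta$.

Since $\Theta'\le\Theta$, it follows that $\Theta'\ge\mathbb E\Theta/2$ with probability tending to one. On the other hand, for bounded $\mathcal T$, Lemma 3.1 and the change of variables $z\mapsto L(z)$ give

$$\Theta'\le D_0^{-1}\big(2\pi/(n\beta)\big)^{n/2}\ \#\{v\in Z:\kappa(v)\le3n^2\}.$$

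The last count is therefore at least $c_nD_0/3$. □

*Proof of Theorem 6.1.* For bounded $\mathcal T$, the function $\mathcal D$ is $n^C$-Lipschitz on $\mathcal M\times[-n^2,n^2]\times[0,n^2]$, because $\|M^{-1}\|\le n$. This set has an $n^{-C}$-net with $\exp(O(n\log n))$ points. Since $n^2\varepsilon^3=C_2^3n\log n$, Lemma 6.3 and a union bound apply when $C_2$ is large. With probability at least $1-2e^{-n}$, the tensor is bounded and $\mathcal D\le\theta$ on this whole set.

The same bound then holds for $|\lambda|>n^2$. Indeed, if $\iota=0$, then $\mathcal D$ does not depend on $\lambda$. If $\iota=1$, then $\|M^{-1}\|\le4n^{-4}$ and so $\mathcal D\le2$. Thus the set $\mathcal B$ of Proposition 5.2 is empty, for every $\rho$.

Let $v=(x_*,\lambda_*)\in Z$, $J_*=J(v)$ and $\Delta_*=\det(J_*^TJ_*+\varepsilon^2)^{1/2}$. Parametrize a neighborhood of $v$ by $(\xi,\nu)\in x_*^\perp\times\mathbb R$, with

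$$x=\frac{x_*+\xi}{\|x_*+\xi\|},\qquad\lambda=\mathcal R(x)-\nu .$$

Consider the ellipsoid $\|J_*\xi\|^2+\varepsilon^2\|\xi\|^2+\nu^2\le\rho^2$, of volume $\omega_n\rho^n/\Delta_*$. On it $\|\xi\|\le\rho\sqrt n$, which has three consequences.

- The parametrization has Jacobian at least $1/2$, and $\|z-v\|\le C\rho\sqrt n\le\delta$.
- $\|r-J_*\xi\|\le Cn\rho^2\le\rho/n$, so $\|L\|\le(1+1/n)\rho$.
- The singular values of $J$ differ from those of $J_*$ by at most $C\rho\sqrt n$. Hence $\det(JJ^T+\varepsilon^2)^{1/2}\ge\Delta_*e^{-Cn^2\rho}\ge\Delta_*/2$.

By (5.6) and (5.8), the output lies in the image of the ellipsoid with probability at least $\pi_0/4$. As $\theta\le Cn^{2/3}(\log n)^{1/3}$, this is the asserted bound. □

*Proof of Theorem 6.2.* Each $D\phi_i$ is obtained by differentiating an explicit formula, so a trial costs at most $\rho^{-C}$ operations.

By Lemma 6.5 and Markov's inequality, if $C_3$ is large, then with probability tending to one $\mathcal T$ is bounded and

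$$|Z|\ge n^{-C}d^{n/2},\qquad\#\{v\in Z:\kappa(v)>1/\sigma\}\le\delta|Z|/4 . \tag{6.2}$$

In particular $\delta\pi_0|Z|\ge\exp(-Cn\varepsilon\log(1/\rho))$, with $C$ independent of $C_4$. On the other hand, $n^2\varepsilon^3\ge C_4^2\,n\varepsilon\log(1/\rho)$ and $T\le\rho^{-C}$. So if $C_4$ is large, Lemma 6.4, Markov's inequality and (5.6) give, with probability tending to one,

$$\gamma\rho^{2\theta}\int_{\mathcal B}\Psi_T\le\delta\pi_0|Z|/4 . \tag{6.3}$$

Fix a bounded tensor satisfying (6.2) and (6.3), and put

$$g(z)=\frac{\gamma\rho^{2\theta}\,|\det J(z)|}{n\rho^n}.$$

The probability in step 4 of Algorithm 6.1 is $\min\{1,g/p\}$. Thus accepted points have density $\min\{p,g\}$ on the admissible set. By Lemma 3.1 and (3.2), $\int_{U_v}g=\pi_0$ whenever $U_v$ is defined. The probability $\pi(v)$ of accepting a point associated with $v$ is therefore at most $\pi_0$.

By (5.8), $g\le\gamma\rho^{2\theta}\Psi_T$ at admissible points. By (5.6), $g\le p$ at admissible points outside $\mathcal B$. Summing over the solutions with $\kappa\le1/\sigma$ and using (6.2) and (6.3),

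$$\sum_{v\in Z}\pi(v)\ge(1-\delta/4)\pi_0|Z|-\gamma\rho^{2\theta}\int_{\mathcal B}\Psi_T\ge(1-\delta/2)\pi_0|Z| .$$

This proves 3. It also proves 1, because $n\varepsilon\log(1/\rho)\le C\sqrt n\log^{3/2}(n/\delta)$. The total variation distance in 2 is at most

$$\sum_{v\in Z}\Big(\frac1{|Z|}-\frac{\pi(v)}{\pi_0|Z|}\Big)\le\frac\delta2 .$$

To sample, repeat trials until one accepts. To count, run $\exp(C'\sqrt n\log^{3/2}(n/\delta))$ trials, with $C'$ large, and divide the acceptance frequency by $\pi_0$. The error bound follows from 1, 3 and Chebyshev's inequality. Only the tensor, the data of the current step and a few scalars are stored. □

**Remark 6.6.**

- The factor $d^{-n/2}$ in Theorem 6.1 is optimal for any algorithm that returns one point. By Lemmas 3.1 and 6.5, with probability tending to one there are $n^{-C}d^{n/2}$ solutions at mutual distance at least $cn^{-2}$. For $\delta\le n^{-3}$, one of them must be approximated with probability at most $n^Cd^{-n/2}$.
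- Both exponents come from the tail $\exp(-cn^2\varepsilon^3)$ in Lemma 6.3. To reach every solution, it must dominate the size of a net, which requires $\varepsilon$ near $n^{-1/3}$. To reach almost every solution, it need only dominate the loss $\rho^{2\theta}$, which allows $\varepsilon$ near $n^{-1/2}$.

## 7. Examples.

**7.1. A stopping rule for real tensor eigenpairs.** Theorem 6.1 tells us in advance how many restarts suffice.

**Corollary 7.1.** *Fix $m\ge3$ and one of the three Gaussian models. For large $n$, the following holds with probability at least $1-2e^{-n}$ over $\mathcal T$. Let $0<\delta\le1/2$. Perform*

$$d^{n/2}\exp\big(Cn^{2/3}(\log n)^{1/3}\log(n/\delta)\big)$$

*independent runs as in Theorem 6.1, and keep the outputs with $\|L\|\le\delta$. With probability at least $1-e^{-n}$ over the runs, every real solution is within $\delta$ of a kept point.*

*Proof.* By Bézout's theorem there are at most $2d^n$ nondegenerate solutions. For large $C$, each is missed by all runs with probability at most $e^{-n}/(2d^n)$. □

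For inverse polynomial $\delta$, the total work is the square root of the number of complex eigenpairs, up to a subexponential factor. The list is approximate: it need not separate eigenpairs closer than $\delta$, and it may contain points that only have a small residual.

**7.2. Spin glasses and polynomial systems.** In case (Sym), $Z$ is the set of critical points of the spherical pure $m$-spin Hamiltonian [2]. Theorem 6.2 samples these points nearly uniformly for every fixed $m\ge3$. Theorem 6.1 also covers the exponentially rare ones, including the ground state.

In case (Pol), Theorem 6.2 is a real, average-case counterpart of the equidistribution theorem of [5], with no equation dropped. Exact counting of real zeros is the basic complete counting problem over the reals; see [11], and [6] for the model of computation. For Kostlan systems of fixed degree $d\ge2$, Theorem 6.2 reaches relative error $e^{-n^{1/4}}$ in $\exp(O(n^{7/8}))$ operations.

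**7.3. Limits of the results.** The theorems concern the damped iteration and are asymptotic in $n$. We make no claim about undamped RQI or about practical running times. The guarantees hold for most Gaussian tensors and are not certified for an individual input. Whether nearly uniform sampling of real eigenpairs is possible in polynomial time is not settled here.
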